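\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cc}{\mathbf{c}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Competitive on-line learning\\without a tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker facing binary observations is compared with all decision
rules whose exposure (the difference between the two possible losses) lies in
a reproducing kernel Hilbert space. Vovk proved that, for convex games with
losses bounded below and rapidly shrinking tails, regret $O((U+1)\sqrt N)$ is
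attainable without knowing the rule's norm $U$ or the horizon $N$. General
parameter-free algorithms need no condition on the tails but lose a factor of
$\sqrt{\ln U}$. We remove the tail condition without losing this factor. We
then allow losses unbounded below and show that a bound of Vovk's form holds
if and only if $b(t)=O(t/\ln t)$, where $b(t)$ is the most that can be gained,
relative to the minimax decision, with exposure at most $t$. When
$b(t)=o(t/\ln t)$, one strategy has regret at most $(\frac12+o(1))U\sqrt N$ as
$U\to\infty$, uniformly in $N$, and $\frac12$ cannot be lowered in general.
The method extends to arbitrary observations. In particular, the logarithmic
factor of parameter-free learning is unnecessary for non-negative convex
Lipschitz losses with a known bound on their value at the origin.
\end{abstract}

\section{Introduction}

In competitive on-line learning one makes decisions sequentially, assumes
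nothing about the source of the observations, and tries to keep small the
regret, i.e., the excess of one's cumulative loss over that of a decision rule
from a benchmark class. For a ball of known radius $U$ in a Hilbert space, the
best regret over $N$ rounds is typically of order $U\sqrt N$. This paper asks
when the same can be achieved for all $U$ at once.

Vovk \cite{vovk} gave a sufficient condition for binary observations: the game
should be convex, the losses bounded below, and the two tails of the game
should have derivatives $O(t^{-2})$. His method, defensive forecasting
\cite{vts}, has since been carried to other observation spaces
\cite{vovk-regression,vovk-statements,farina}. We know of no version of his
theorem that dispenses with the tail condition.

A separate line of work, on parameter-free learning
\cite{streeter,mcmahan,orabona,mhammedi}, treats all convex 1-Lipschitz losses.
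Its sharpest bound of the form $h(U)\sqrt N$ for large $U$ is due to Zhang,
Cutkosky, and Paschalidis \cite{zcp}: for any chosen $C>0$ the regret is at most
\begin{equation}\label{eq:zcp}
  C\sqrt N+U\sqrt{2N}\Bigl(\sqrt{\ln(1+U/C)}+2\Bigr),
\end{equation}
and for linear losses the leading term is optimal. Mayo, Hadiji, and van Erven
\cite{mayo} showed that adapting to $U$ is free for several curved losses and
left the case of the hinge loss open.

We show that the logarithm is governed by how much can be \emph{gained} in one
round. Neither curvature nor thin tails are needed to remove it. For binary
games we find the exact threshold at which a bound linear in $U$ becomes
impossible, and the growth of the regret beyond that threshold. The upper
bounds extend to general convex Lipschitz losses.

The results are stated in \S\ref{sec:main} and illustrated in
\S\ref{sec:examples}; Corollaries \ref{cor:iff}--\ref{cor:hinge} give a quick
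impression of them. An informal account of the argument
(\S\ref{sec:idea}) is followed by its main tool (\S\ref{sec:aln}) and the
proofs (\S\ref{sec:proofs}). The basic strategy is written out in
\S\ref{sec:algorithm}, and \S\ref{sec:further} lists open questions.

\section{Main results}\label{sec:main}

We use the setting and terminology of \cite{vovk}.
\begin{tabbing}
\qquad\=\qquad\=\kill
\>FOR $n=1,2,\dots$:\\
\>\>Reality reveals a datum $x_n\in\X$.\\
\>\>Decision Maker commits to a decision $\gamma_n\in\Gamma$.\\
\>\>Reality reveals an observation $y_n\in\{0,1\}$.\\
\>END FOR.
\end{tabbing}
A \emph{game} is a pair $(\Gamma,\lambda)$ with $\Gamma\ne\emptyset$ and
$\lambda:\{0,1\}\times\Gamma\to\R$. The regret to a decision rule
$D:\X\to\Gamma$ is
\[
  \Reg_N(D):=\sum_{n=1}^N\lambda(y_n,\gamma_n)-\sum_{n=1}^N\lambda(y_n,D(x_n)).
\]

\subsection*{Games}

Write $\Exp_\lambda(\gamma):=\lambda(1,\gamma)-\lambda(0,\gamma)$ for the
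\emph{exposure} of $\gamma$, and $\Exp_{\lambda,D}(x):=\Exp_\lambda(D(x))$.
The \emph{superdecision set} is
\[
  \Sigma:=\{(s_0,s_1)\in\R^2\mid\exists\gamma:\
  s_0\ge\lambda(0,\gamma),\ s_1\ge\lambda(1,\gamma)\}.
\]
We call the game \emph{regular} if $\Sigma$ is convex, closed, and contains no
horizontal or vertical line. The last requirement only rules out unlimited
gain at no risk, and it is automatic when $\lambda$ is bounded below.

For a regular game the minimax loss
$v:=\inf_\gamma\max_y\lambda(y,\gamma)$ is finite. Define the \emph{gain
function} and the \emph{maximal gain} by
\begin{align*}
  b(t)&:=v-\inf\{\min(s_0,s_1)\mid(s_0,s_1)\in\Sigma,\ |s_1-s_0|\le t\},
  \qquad t\ge0,\\
  B&:=\sup_t b(t)=v-\inf_{y,\gamma}\lambda(y,\gamma).
\end{align*}
Thus $B<\infty$ exactly when $\lambda$ is bounded below. We also put
\begin{equation}\label{eq:rho}
  \rho(t):=\sqrt{t\,\max(b(t),1)\,\ln t},\qquad t\ge1.
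\end{equation}

\subsection*{The theorems}

Let $\FF$ be a reproducing kernel Hilbert space (RKHS) on $\X$, so that
$u(x)=\langle u,\KK_x\rangle$ for $u\in\FF$. Throughout we assume that
$\cc_\FF:=\sup_x\|\KK_x\|\in(0,\infty)$. A rule $D$ is a \emph{benchmark rule}
if $\Exp_{\lambda,D}\in\FF$, and its size is
\[
  U(D):=\cc_\FF\|\Exp_{\lambda,D}\|_\FF.
\]

Theorem 1 of \cite{vovk} concerns regular games with $B<\infty$ whose tails
$t\mapsto\inf\{s\mid(t,s)\in\Sigma\}$ and $t\mapsto\inf\{s\mid(s,t)\in\Sigma\}$
have right derivatives $O(t^{-2})$ as $t\to\infty$. It provides a strategy with
\begin{equation}\label{eq:vovk}
  \Reg_N(D)\le\cc_{\lambda,\FF}\bigl(\|\Exp_{\lambda,D}\|_\FF+1\bigr)\sqrt N.
\end{equation}
Here $\cc_{\lambda,\FF}^2$ is the supremum of
$p(1-p)(\Exp_\lambda^2(\gamma)+\cc_\FF^2)$ over $p\in(0,1)$ and the minimizers
$\gamma$ of $p\lambda(1,\gamma)+(1-p)\lambda(0,\gamma)$. Our first result drops
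the tail condition, and its bound depends on the game only through $B$.

\begin{theorem}\label{thm:bounded}
For every regular game with $B<\infty$ and every $\epsilon\in(0,1]$, some
decision strategy satisfies, for all $N$ and all benchmark rules $D$,
\begin{equation}\label{eq:bounded}
  \Reg_N(D)\le\Bigl(\frac{1+\epsilon}{2}\,U(D)+5B\ln\frac8\epsilon\Bigr)\sqrt N.
\end{equation}
\end{theorem}

With $\epsilon=1$ this implies (\ref{eq:vovk}) up to an absolute constant
factor (Remark~\ref{rem:compare}). The next result removes both $\epsilon$ and
the assumption $B<\infty$.

\begin{theorem}\label{thm:general}
For every regular game, some decision strategy satisfies, for all $N$ and all
benchmark rules $D$,
\begin{equation}\label{eq:general}
  \Reg_N(D)\le\Bigl(\frac12\,U(D)+23\,\rho\bigl(U(D)+8\bigr)\Bigr)\sqrt N.
\end{equation}
\end{theorem}

Both terms are needed. Call $h:[0,\infty)\to[0,\infty)$ \emph{attainable} if
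some strategy ensures $\Reg_N(D)\le h(U(D))\sqrt N$ for all $N$ and all
benchmark rules $D$.

\begin{theorem}\label{thm:lower}
Let the game be regular.
\begin{enumerate}
\item[(a)] Suppose $b(t)$ is not $O(t/\ln t)$. Let $\X$ be a single point and
$\FF=\R$. There are $c>0$ and $t_i\to\infty$ with $\rho(t_i)/t_i\to\infty$ such
that every attainable $h$ satisfies $h(t_i)\ge c\rho(t_i)$ for all large $i$.
\item[(b)] Suppose the boundary of $\Sigma$ has a tangent of slope $-1$ at
$(v,v)$. Let $\FF$ be the space of square-summable functions on
$\X=\{1,2,\dots\}$. Every attainable $h$ satisfies $h(t)\ge t/2$ for all $t$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:general} and \ref{thm:lower}(a) immediately give the exact
scope of (\ref{eq:vovk}).

\begin{corollary}\label{cor:iff}
A regular game admits, for every RKHS, an attainable function of the form
$h(t)=c(t+1)$ if and only if $b(t)=O(t/\ln t)$. If $b(t)=o(t/\ln t)$, a function
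$h(t)=(\frac12+o(1))t$ is attainable.
\end{corollary}

\subsection*{Arbitrary observations}

Let $\HH$ be a real Hilbert space. In the following protocol the observation is
a whole loss function.
\begin{tabbing}
\qquad\=\qquad\=\kill
\>FOR $n=1,2,\dots$:\\
\>\>Reality reveals $c_n>0$, where $c_1\le c_2\le\cdots$.\\
\>\>Decision Maker commits to $w_n\in\HH$.\\
\>\>Reality reveals a convex $c_n$-Lipschitz $\ell_n:\HH\to\R$.\\
\>END FOR.
\end{tabbing}
Now $\Reg_N(u):=\sum_{n\le N}(\ell_n(w_n)-\ell_n(u))$ for $u\in\HH$.

\begin{theorem}\label{thm:vector}
\begin{enumerate}
\item[(a)] Let $B>0$ and $\epsilon\in(0,1]$. If Reality must obey
$\ell_n(0)-\inf\ell_n\le B$, some strategy satisfies, for all $N$ and $u$,
\[
  \Reg_N(u)\le\Bigl((1+\epsilon)c_N\|u\|
  +\frac B\epsilon\ln\frac{24}\epsilon\Bigr)\sqrt N.
\]
\item[(b)] Let $b$ be any non-decreasing function with $0\le b(t)\le t$, and
define $\rho$ by (\ref{eq:rho}). If Reality must obey $c_n=1$ and
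$\ell_n(0)-\ell_n(w)\le b(\|w\|)$ for all $w$, some strategy satisfies, for all
$N$ and $u$,
\[
  \Reg_N(u)\le\bigl(\|u\|+23\,\rho(\|u\|+8)\bigr)\sqrt N.
\]
\end{enumerate}
\end{theorem}

The choice $b(t)=t$ in (b) is no restriction on Reality, and it recovers
(\ref{eq:zcp}) with worse constants. Every $b(t)=o(t)$ gives a bound of smaller
order in $\|u\|$.

\section{Examples}\label{sec:examples}

\subsection*{The standard games}

The square, absolute, and log loss games have $B=1/4$, $1/2$, and $\ln2$, and
Theorem~\ref{thm:lower}(b) applies to each. Here \cite{vovk} leaves little
room. After rescaling the kernel, (\ref{eq:vovk}) already gives the coefficient
$\frac12$ for the square and log losses. For the absolute loss it gives
$\frac{1+\epsilon}2$ with an additive constant of order $\epsilon^{-1/2}$,
which (\ref{eq:bounded}) reduces to a logarithm.

\subsection*{The power games}

For $a>0$ let $\Gamma=(0,\infty)$, $\lambda(0,\gamma)=\gamma$, and
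$\lambda(1,\gamma)=\gamma^{-a}$. The tails are $t^{-a}$ and $t^{-1/a}$, so the
theorem of \cite{vovk} applies only when $a=1$. But $B=1$ for every $a$.

\begin{corollary}\label{cor:power}
In each power game, some strategy has $\Reg_N(D)\le(U(D)+10.4)\sqrt N$ for all
$N$ and all benchmark rules $D$.
\end{corollary}

\subsection*{Games unbounded below}

For $a\ge0$ let $\Gamma=\R$ and $\lambda(y,\gamma)=\int_0^\gamma(y-p(s))\,ds$,
where $p(s)=1-p(-s)=\frac12(1+\ln(1+s))^{-a}$ for $s\ge0$. The case $a=0$ is the
linear loss $(y-\frac12)\gamma$. The gain function is of order $t/\ln^at$.
Hence $h(t)=(\frac12+o(1))t$ is attainable for $a>1$, and $h(t)=O(t)$ for
$a=1$. For $a<1$ the order $t(\ln t)^{(1-a)/2}$ is attainable, and no smaller
order is.

\subsection*{The hinge loss}

Let $\ell_n(w)=\max(0,1-y_n\langle w,x_n\rangle)$ with $y_n=\pm1$, where
$x_n\in\HH$ is seen before $w_n$ is chosen. Apply Theorem~\ref{thm:vector}(a)
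with $B=\epsilon=1$ and $c_n=\max_{i\le n}\|x_i\|$, skipping any initial rounds
with $x_n=0$.

\begin{corollary}\label{cor:hinge}
For the hinge loss, a strategy with no parameters satisfies, for all $N$ and $u$,
\[
  \Reg_N(u)\le\Bigl(2\|u\|\max_{n\le N}\|x_n\|+3.2\Bigr)\sqrt N.
\]
\end{corollary}

By formula (\ref{eq:w}) below, its predictions $\langle w_n,x_n\rangle$ do not
change when all data are multiplied by the same positive number. With
$U=\|u\|\max_n\|x_n\|$, the adaptive bound listed in \cite{mayo} is
$O(U\sqrt{N\ln(UN)})$, from \cite{mhammedi}, and the range $U>1$ is left open.
Corollary~\ref{cor:hinge} settles this for dimension-free bounds. Indeed, with
orthonormal data Reality can force loss at least $1$ in each round, while
$u=UN^{-1/2}\sum_ny_nx_n$ loses $1-U/\sqrt N$ per round if $U\le\sqrt N$; so
regret $U\sqrt N$ is unavoidable.

\subsection*{Multi-class games}

If $y\in\{1,\dots,K\}$, the definitions of $\Sigma\subseteq\R^K$, $v$, and
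$B=v-\inf\lambda$ carry over. We obtain an extension of the kind proposed in
\cite[\S8]{vovk}.

\begin{corollary}\label{cor:multi}
Let $\Sigma\subseteq\R^K$ be convex and closed, and $B<\infty$. Some strategy
satisfies
\[
  \Reg_N(D)\le\Bigl(2\sqrt2\,\cc_\FF\bigl(\textstyle\sum_y\|u_y\|_\FF^2\bigr)^{1/2}
  +3.2B\Bigr)\sqrt N
\]
for all $N$, $D$, and $u_1,\dots,u_K\in\FF$ such that
$\lambda(y,D(x))-u_y(x)$ does not depend on $y$.
\end{corollary}

\section{Idea of the proofs}\label{sec:idea}

This section is informal, and nothing later relies on it.

As in \cite{vovk}, we produce a probability forecast $p_n$ and take a decision
with the least expected loss under it. If $e_n$ is its exposure and
$u=\Exp_{\lambda,D}$, the regret is at most
\[
  \sum_{n\le N}(y_n-p_n)e_n
  +\|u\|\,\Bigl\|\sum_{n\le N}(y_n-p_n)\KK_{x_n}\Bigr\|.
\]
Vovk controls the squares of both sums. For the first sum this needs a bound on
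the variances $p_n(1-p_n)e_n^2$, which is what the tail condition supplies.

However, the first sum only has to be bounded from above, and so we replace its
square by an exponential. This looks hopeless, since the summands have no
uniform bound on their exponential moments. Two facts save it. First, a
defensive forecast makes the potential the same for both observations, so the
exponential term can vary between them only as much as the quadratic term does,
which is $O(\sqrt n)$. Second, a summand has mean zero under the forecast and is
at least $-B$, so an upward jump of size about $|e_n|$ has probability at most
$B/|e_n|$. Together they bound the growth of the potential by a constant per
round.

When $B=\infty$ we run one such strategy for each bound $j$ on the exposure, and
mix them. Relative to $v$, the $j$th strategy has losses in $[-b(j),j]$ whose
average is never much above zero. Their mean square is therefore about $jb(j)$
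rather than $j^2$, and a second-order mixing rule costs only
$\sqrt{Njb(j)\ln j}$.

For the lower bound, a strategy that competes with the minimax decision cannot
risk much more than it has won. On the sequence $0,0,\dots$ its exposure thus
grows at a rate limited by $b$, whereas a rule with large exposure gains from
the start.

\section{A one-sided algorithm of large numbers}\label{sec:aln}

For parameters $A,\delta>0$ put
\begin{equation}\label{eq:F}
  F_0(r):=0,\qquad F_n(r):=\delta n\exp\frac{r}{A\sqrt n}\quad(n\ge1).
\end{equation}
Comparing Taylor coefficients shows that
\begin{equation}\label{eq:taylor}
  \exp z-1-z\le\frac z2(\exp z-1),\qquad z\ge0.
\end{equation}

\begin{lemma}\label{lem:clock}
If $n\ge2$ and $r\in\R$, or if $n=1$ and $r=0$, then
\[
  F_n(r)-F_{n-1}(r)\le2\delta,\qquad
  \Bigl(1+\frac1{2n}\Bigr)F_n(r)-F_{n-1}(r)\le6\delta.
\]
\end{lemma}

\begin{proof}
The case $n=1$ is immediate. For $n\ge2$ let $x:=r/(A\sqrt n)$ and
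$\beta:=\sqrt{n(n-1)}-(n-1)\in[\sqrt2-1,\frac12)$. Then
\[
  F_{n-1}(r)/\delta=(n-1)\exp\Bigl(x+\frac{\beta x}{n-1}\Bigr)
  \ge(n-1+\beta x)\exp x.
\]
So the two left-hand sides, divided by $\delta$, are at most
$(\alpha-\beta x)\exp x\le\beta\exp(\alpha/\beta-1)$, with $\alpha=1$ and
$\alpha=3/2$ respectively. The last expression decreases in
$\beta\in(0,\alpha)$. At $\beta=\sqrt2-1$ its values are below $1.71$ and $5.71$.
\end{proof}

\subsection*{Binary observations}

Let $\psi:\R\to\R$ be convex, with $\psi(0)=0$ and all subgradients in
$[-1,0]$, and put $\ell(y,e):=\psi(e)+ye$. Call $(p,e)$ a \emph{matched pair} if
$-p$ is a subgradient of $\psi$ at $e$. For such a pair,
\begin{equation}\label{eq:subgradient}
  \ell(y,e)-\ell(y,e')\le(y-p)(e-e')\qquad\text{for all }y\in\{0,1\},\ e'\in\R.
\end{equation}
In round $n$ a forecaster sees $\phi_n\in\HH$ with $\|\phi_n\|\le1$, outputs a
matched pair $(p_n,e_n)$, and then sees $y_n\in\{0,1\}$. Set
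\[
  \theta_n:=\sum_{i\le n}(y_i-p_i)\phi_i,\qquad R_n:=\sum_{i\le n}(y_i-p_i)e_i.
\]

\begin{proposition}\label{prop:binary}
Suppose $\ell\ge-B$ for some $B\in(0,\infty)$, and let $\epsilon\in(0,1]$. The
forecaster can ensure that, for all $N$,
\[
  \|\theta_N\|\le\frac{1+\epsilon}2\sqrt N,\qquad
  R_N\le5B\ln\frac8\epsilon\,\sqrt N.
\]
\end{proposition}

\begin{proof}
Let $k:=(1+\epsilon)/2$, $A:=5B$, and $\delta:=(k^2-\frac14)/6$. We will maintain
\begin{equation}\label{eq:invariant}
  P_n:=\|\theta_n\|^2+F_n(R_n)\le k^2n.
\end{equation}
This suffices: it gives $\|\theta_N\|\le k\sqrt N$ and
$R_N\le A\sqrt N\ln(k^2/\delta)$, and
\[
  \frac{k^2}\delta=\frac{6(1+\epsilon)^2}{\epsilon(2+\epsilon)}\le\frac8\epsilon.
\]
We have $P_0=0$. Assume (\ref{eq:invariant}) for $n-1$, and abbreviate
$\theta:=\theta_{n-1}$, $R:=R_{n-1}$, $\phi:=\phi_n$, $F:=F_n(R)$.

\emph{Choice of the pair.} If $(p,e)$ is output, the value of $P_n$ for $y_n=1$
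minus its value for $y_n=0$ is
\begin{equation}\label{eq:S}
  S_n(p,e):=2\langle\theta,\phi\rangle+(1-2p)\|\phi\|^2
  +F_n(R+(1-p)e)-F_n(R-pe).
\end{equation}
For $s\in\R$ let $e(s)$ minimize $\psi(e)+(e-s)^2/2$, and let $p(s):=e(s)-s$.
The optimality condition says that $(p(s),e(s))$ is matched; in particular,
$p(s)\in[0,1]$. The proximal map $e(s)$ is continuous \cite[\S31]{rockafellar}.
Taking $e'=0$ in (\ref{eq:subgradient}), every matched pair satisfies
\begin{equation}\label{eq:cap}
  (y-p)e\ge\ell(y,e)\ge-B,\qquad y=0,1.
\end{equation}
As $s\to\infty$ we get $(1-p)e\ge e-B\to\infty$ and $-pe\le0$, so
$S_n\to\infty$. Symmetrically, $S_n\to-\infty$ as $s\to-\infty$. Hence some
matched pair $(p,e)$ has $S_n(p,e)=0$, and the forecaster outputs it.

\emph{Growth of the potential.} Now $P_n$ does not depend on $y_n$, so it equals
its mean when $y_n=1$ has probability $p$. Therefore
\begin{equation}\label{eq:growth}
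  P_n-P_{n-1}\le p(1-p)+J+F_n(R)-F_{n-1}(R),
\end{equation}
where $J:=pF_n(R+(1-p)e)+(1-p)F_n(R-pe)-F$.

Let $m:=p$ if $e\ge0$ and $m:=1-p$ otherwise, and let $z:=|e|/(A\sqrt n)$. The
increment $(y_n-p)e$ is $(1-m)|e|$ with probability $m$ and $-m|e|$ otherwise.
By (\ref{eq:cap}),
\begin{equation}\label{eq:mz}
  mz\le\frac1{5\sqrt n}.
\end{equation}
The two possible values of $F_n(R_n)$ differ by
$\Delta:=F\exp(-mz)(\exp z-1)$. Using $\exp(mz)-1\ge mz$, then
(\ref{eq:taylor}), and then (\ref{eq:mz}),
\begin{align*}
  J&=F\exp(-mz)\bigl(m(\exp z-1)-(\exp(mz)-1)\bigr)\\
   &\le mF\exp(-mz)(\exp z-1-z)\le\frac{mz}2\Delta\le\frac\Delta{10\sqrt n}.
\end{align*}

If $\Delta\le5F/\sqrt n$, then $J\le F/(2n)$. By (\ref{eq:growth}) and
Lemma~\ref{lem:clock}, $P_n-P_{n-1}\le\frac14+6\delta=k^2$.

If $\Delta>5F/\sqrt n$, then $\exp z-1>5/\sqrt n$, and by concavity
$z>\ln(1+5/\sqrt n)\ge(\ln6)/\sqrt n$. So (\ref{eq:mz}) gives
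$m\le1/(5\ln6)<0.112$, whence $p(1-p)=m(1-m)<0.1$. Since $S_n(p,e)=0$ and
$2k\ge1$,
\[
  \Delta\le2\|\theta\|+1\le2k\bigl(\sqrt{n-1}+1\bigr)\le2k\sqrt{2n},
\]
and so $J\le0.3k$. Thus
\[
  p(1-p)+J\le\tfrac14+0.3\bigl(k-\tfrac12\bigr)
  \le\tfrac14+0.3\bigl(k^2-\tfrac14\bigr)=\tfrac14+1.8\delta.
\]
By (\ref{eq:growth}) and Lemma~\ref{lem:clock},
$P_n-P_{n-1}\le\frac14+3.8\delta\le k^2$. In both cases (\ref{eq:invariant})
holds for $n$.
\end{proof}

\subsection*{Vector observations}

Now let a player see $c_n$ (positive and non-decreasing), choose $w_n\in\HH$,
and then receive $g_n\in\HH$ satisfying
\begin{equation}\label{eq:g}
  \|g_n\|\le c_n,\qquad\langle g_n,w_n\rangle\ge-B.
\end{equation}
Set $\theta_n:=\sum_{i\le n}g_i$ and $R_n:=\sum_{i\le n}\langle g_i,w_i\rangle$.

\begin{proposition}\label{prop:vector}
For $B>0$ and $\epsilon\in(0,1]$, the player can ensure that, for all $N$,
\[
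  \|\theta_N\|\le(1+\epsilon)c_N\sqrt N,\qquad
  R_N\le\frac B\epsilon\ln\frac{24}\epsilon\,\sqrt N.
\]
\end{proposition}

\begin{proof}
Let $k:=1+\epsilon$, $A:=B/\epsilon$, and $\delta:=\epsilon/6$. As
$k^2/\delta\le24/\epsilon$, it is enough to maintain
$P_n:=\|\theta_n\|^2/c_n^2+F_n(R_n)\le k^2n$, starting from $P_0:=0$.

If $\theta_{n-1}=0$, play $w_n:=0$; then $P_n-P_{n-1}\le1+2\delta\le k^2$.
Otherwise play
\begin{equation}\label{eq:w}
  w_n:=-\frac{A\sqrt n}{c_n}
  \ln\Bigl(1+\frac{2\|\theta_{n-1}\|}{c_nF_n(R_{n-1})}\Bigr)
  \frac{\theta_{n-1}}{\|\theta_{n-1}\|}.
\end{equation}
Put $a:=\|\theta_{n-1}\|/c_n$, $F:=F_n(R_{n-1})$, $z:=\ln(1+2a/F)$, and
$x:=\langle g_n,w_n\rangle/(A\sqrt n)$. By induction $a\le k\sqrt n$, and by
(\ref{eq:g}), $-\epsilon/\sqrt n\le x\le z$. Since
$\langle\theta_{n-1},g_n\rangle/c_n^2=-ax/z$ and $2a=F(\exp z-1)$,
\[
  P_n\le a^2+1+F+\chi(x),\qquad
  \chi(x):=F\Bigl(\exp x-1-x\,\frac{\exp z-1}z\Bigr).
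\]
The function $\chi$ is convex and vanishes at $0$ and $z$, so $\chi\le0$ on
$[0,z]$. For $x\in[-\epsilon/\sqrt n,0]$, the inequality
$\exp x\le1+x+x^2/2$ and (\ref{eq:taylor}) give
\[
  \chi(x)\le\frac{Fx^2}2+|x|F\,\frac{\exp z-1-z}z
  \le\frac{Fx^2}2+|x|a\le\frac F{2n}+\epsilon k.
\]
As $c_n\ge c_{n-1}$, we have $a^2+F_{n-1}(R_{n-1})\le P_{n-1}$.
Lemma~\ref{lem:clock} now yields $P_n-P_{n-1}\le1+\epsilon k+6\delta=k^2$.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

We first reduce a game to a convex function of the exposure and then prepare a
rule for mixing strategies.

\subsection*{The canonical form of a game}

Parametrizing decisions by their exposure is familiar as the canonical link
(see, e.g., \cite{reid}). For a regular game put
\[
  \psi(e):=\min\{s\mid(v+s,\,v+s+e)\in\Sigma\},\qquad\ell(y,e):=\psi(e)+ye.
\]

\begin{lemma}\label{lem:canonical}
\begin{enumerate}
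\item[(a)] The function $\psi$ is finite and convex, $\psi(0)=0$, and its
subgradients lie in $[-1,0]$.
\item[(b)] Always $\lambda(y,\gamma)\ge v+\ell(y,\Exp_\lambda(\gamma))$. For
each $e$ there is $G(e)\in\Gamma$ with $\lambda(y,G(e))\le v+\ell(y,e)$ for both
$y$.
\item[(c)] We have $b(t)=\max(-\ell(0,t),-\ell(1,-t))\in[0,t]$ and
$-b(|e|)\le\ell(y,e)\le|e|$.
\item[(d)] If $(p,e)$ is matched and $0<p<1$, then $\Exp_\lambda(G(e))=e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set defining $\psi(e)$ is non-empty and closed. It is bounded below because
its elements satisfy $\max(s,s+e)\ge0$. Since $\Sigma$ is closed,
$(v,v)\in\Sigma$, and so $\psi(0)=0$. The epigraph of $\psi$ is an affine
preimage of $\Sigma$, hence convex. Increasing a coordinate keeps a point in
$\Sigma$, so $\ell(0,\cdot)$ is non-increasing and $\ell(1,\cdot)$ is
non-decreasing. This proves (a).

Part (b) restates the definitions of $\psi$ and $\Sigma$. By definition $b(t)$ is
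the maximum of $-\ell(y,e)$ over $y$ and $|e|\le t$, so (c) follows from (a).
For (d), let $e':=\Exp_\lambda(G(e))$. By (b), $\ell(y,e')\le\ell(y,e)$, and by
(\ref{eq:subgradient}), $(y-p)(e-e')\ge0$ for both $y$. Hence $e'=e$.
\end{proof}

\subsection*{Mixing}

Selecting a norm by mixing experts of different scales is an idea of
\cite{foster}. The rule below is a variant of the multi-scale exponential
weights of \cite{bubeck,chen}, with a second-order correction as in
\cite{cms,chen}. What we add is the estimate of that correction for experts
whose gains are much smaller than their possible losses.

The experts are indexed by $j\in\{1\}\cup\{8,9,\dots\}$. Expert $j$ suffers loss
$l_{j,n}$ in round $n$, and $L_{j,n}:=\sum_{i\le n}l_{j,i}$. Expert $1$ always
has loss $0$. For $j\ge8$ we are given $B_j\in[1,j]$, and
$\rho_j:=\sqrt{jB_j\ln j}>4$.

\begin{lemma}\label{lem:mixing}
Suppose $-B_j\le l_{j,n}\le j$ and $L_{j,n}\le8\rho_j\sqrt n$ for all $j\ge8$ and
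all $n$. One can choose probability vectors $(q_{j,n})_j$, depending only on the
losses before round $n$, so that $\sum_jjq_{j,n}<\infty$ and, for all $N$ and all
$j\ge8$,
\[
  M_N:=\sum_{n\le N}\sum_iq_{i,n}l_{i,n}\le L_{j,N}+14\rho_j\sqrt N.
\]
\end{lemma}

\begin{proof}
Let $\eta_{1,n}:=\frac12$. For $j\ge8$ let $n_j:=(2\rho_j/B_j)^2$ and
\[
  \eta_{j,n}:=\min\Bigl(\frac1{2j},\frac{\ln j}{\rho_j\sqrt n}\Bigr)
  =\frac{\rho_j}{jB_j\sqrt{\max(n,n_j)}}.
\]
For all $j$ we have $2j\le1/\eta_{j,n}\le2j\sqrt n$. Put
$H_{j,n}:=\sum_{i\le n}(l_{j,i}+\eta_{j,i}l_{j,i}^2)$, $H_n:=(H_{j,n})_j$, and
\[
  Q_n(a,H):=-a+\sum_jj^{-3}\,\frac{\exp(\eta_{j,n}(a-H_j))-1}{\eta_{j,n}}.
\]
Since $|H_{j,n}|\le2jn$, for $H=H_{n-1}$ and $H=H_n$ this series and its
termwise derivative converge locally uniformly in $a$. The sum
$\sum_jj^{-3}\exp(\eta_{j,n}(a-H_{j,n-1}))$ increases continuously from $0$ to
$\infty$ with $a$. Let $a_n$ be the point where it equals $1$, and let $q_{j,n}$
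be its terms there. Then $q_{j,n}=O(j^{-3})$ for fixed $n$, and $a_n$ minimizes
the convex function $Q_n(\cdot,H_{n-1})$.

From $\exp(x-x^2)\le1+x$ for $|x|\le\frac12$, applied to
$x=-\eta_{j,n}l_{j,n}$,
\[
  Q_n(a_n,H_n)\le Q_n(a_n,H_{n-1})-\sum_jq_{j,n}l_{j,n}.
\]
For every real $x$ the ratio $(\exp(\eta x)-1)/\eta$ is non-decreasing in
$\eta>0$, so
\[
  Q_{n+1}(a_{n+1},H_n)\le Q_{n+1}(a_n,H_n)\le Q_n(a_n,H_n).
\]
Also $Q_1(a_1,0)\le Q_1(0,0)=0$. Therefore $Q_N(a_N,H_N)\le-M_N$. In $Q_N$
discard all exponentials but the $j$th, and use $j^{-3}\exp x\ge x-3\ln j$ and
$\sum_ii^{-3}/\eta_{i,N}\le3\sqrt N$. This gives
\begin{equation}\label{eq:M}
  M_N\le H_{j,N}+\frac{3\ln j}{\eta_{j,N}}+3\sqrt N.
\end{equation}
In particular, taking $j=1$, $M_N\le3\sqrt N$.

Fix $j\ge8$. If $N<n_j$, then $L_{j,N}\ge-B_jN\ge-2\rho_j\sqrt N$, and the claim
follows. Let $N\ge n_j$. Summing $(l_{j,i}+B_j)(j-l_{j,i})\ge0$ over $i\le n$,
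\[
  V_n:=\sum_{i\le n}l_{j,i}^2\le jB_jn+(j-B_j)L_{j,n}
  \le jB_jn+8j\rho_j\sqrt n\le5jB_j\max(n,n_j).
\]
As $l_{j,n}^2/\sqrt{V_n}\le2(\sqrt{V_n}-\sqrt{V_{n-1}})$ whenever $V_n>0$,
\[
  \sum_{n\le N}\eta_{j,n}l_{j,n}^2
  \le\frac{\rho_j}{jB_j}\sqrt{5jB_j}\cdot2\sqrt{V_N}\le10\rho_j\sqrt N.
\]
Finally, $3\ln j/\eta_{j,N}=3\rho_j\sqrt N$ and $3\le\rho_j$, so (\ref{eq:M})
gives the claim.
\end{proof}

\subsection*{Proof of Theorems \ref{thm:bounded} and \ref{thm:vector}(a)}

If $B=0$, the decision $G(0)$ is optimal for both observations. Otherwise apply
Proposition~\ref{prop:binary} with $\phi_n:=\KK_{x_n}/\cc_\FF$, as
Lemma~\ref{lem:canonical} permits. By (\ref{eq:subgradient}), for every $u\in\FF$,
\begin{align}
  \sum_{n\le N}\bigl(\ell(y_n,e_n)-\ell(y_n,u(x_n))\bigr)
  &\le R_N-\cc_\FF\langle\theta_N,u\rangle\notag\\
  &\le\Bigl(\frac{1+\epsilon}2\cc_\FF\|u\|+5B\ln\frac8\epsilon\Bigr)\sqrt N.
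  \label{eq:reduced}
\end{align}
Play $\gamma_n:=G(e_n)$ and take $u:=\Exp_{\lambda,D}$. By
Lemma~\ref{lem:canonical}(b), the left-hand side is at least $\Reg_N(D)$. This
proves Theorem~\ref{thm:bounded}.

For Theorem~\ref{thm:vector}(a), use Proposition~\ref{prop:vector} with a
subgradient $g_n$ of $\ell_n$ at $w_n$. Condition (\ref{eq:g}) holds because
$\langle g_n,w_n\rangle\ge\ell_n(w_n)-\ell_n(0)\ge-B$, and
$\Reg_N(u)\le R_N-\langle\theta_N,u\rangle\le R_N+\|\theta_N\|\|u\|$.\qed

\begin{proof}[Proof of Corollary \ref{cor:multi}]
The case $B=0$ is again trivial. For $e\in\R^K$ let
$\psi(e):=\min\{s\mid(v+s+e_y)_y\in\Sigma\}$ and $\ell(y,e):=\psi(e)+e_y\ge-B$.
As in Lemma~\ref{lem:canonical}, $\psi$ is finite and convex, $\psi(0)=0$, some
decision $G(e)$ has losses at most $v+\ell(y,e)$, and
$\lambda(y,D(x))\ge v+\ell(y,u(x))$. The function $\psi$ is non-increasing in each
coordinate, and adding $t$ to all coordinates lowers it by $t$. So its
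subgradients are negatives of probability vectors, and $\ell(y,\cdot)$ is
$\sqrt2$-Lipschitz. Apply Theorem~\ref{thm:vector}(a) with $\epsilon=1$,
$\HH=\FF^K$, $c_n=\sqrt2\cc_\FF$, and $\ell_n(w)=\ell(y_n,w(x_n))$, and play
$G(w_n(x_n))$.
\end{proof}

\begin{remark}\label{rem:compare}
Suppose $B$ and $c:=\cc_{\lambda,\FF}$ are finite. By
Lemma~\ref{lem:canonical}(b,d), matched pairs satisfy $p(1-p)e^2\le c^2$. The
function $\psi(e)+e/2\ge|e|/2-B$ has a minimizer. It is matched with
$p=\frac12$ and so lies in $[-2c,2c]$. Hence matched pairs with $e>2c$ have
$p\le\frac12$, and then $p\le2c^2/e^2$. Integration gives
$-\ell(0,\cdot)\le3c$, and by symmetry $B\le3c$. Since also $\cc_\FF\le2c$, the
bound (\ref{eq:bounded}) with $\epsilon=1$ is at most $32$ times (\ref{eq:vovk}).
\end{remark}

\subsection*{Proof of Theorems \ref{thm:general} and \ref{thm:vector}(b)}

For $j\ge8$ let $B_j:=\max(b(j),1)\in[1,j]$, so that $\rho_j=\rho(j)$, and let
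$\epsilon_j:=\min(1,\rho_j/j)\ge j^{-1/2}$. Then
\begin{equation}\label{eq:tuning}
  \epsilon_jj\le\rho_j,\qquad
  \frac{5B_j}{\epsilon_j}\ln\frac8{\epsilon_j}\le8\rho_j.
\end{equation}
Indeed, if $\epsilon_j<1$, the left-hand side of the second inequality is at most
$5\rho_j\ln(8\sqrt j)/\ln j\le7.5\rho_j$. If $\epsilon_j=1$, it is at most
$5\sqrt{\ln8}\,\rho_j$, because $\rho_j\ge B_j\sqrt{\ln8}$. Thus, with parameters
$B_j$ and $\epsilon_j$, both propositions of \S\ref{sec:aln} give
$R_N\le8\rho_j\sqrt N$.

\emph{Binary games.} Let $\psi_j$ coincide with $\psi$ on $[-j,j]$ and continue
linearly, with slope $-1$ to the left and slope $0$ to the right. It is convex.
If $\bar e$ is the point of $[-j,j]$ nearest to $e$, then
\[
  \psi_j(e)+ye\ge\ell(y,\bar e)\ge-B_j.
\]
Expert $j$ runs the forecaster of Proposition~\ref{prop:binary} for $\psi_j$,
$B_j$, $\epsilon_j$ and proposes the clipped exposure $\bar e_{j,n}$. Its loss is
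$l_{j,n}:=\ell(y_n,\bar e_{j,n})\in[-B_j,j]$.

Let $u\in\FF$ and $U:=\cc_\FF\|u\|\le j$. Then $|u(x_n)|\le j$, so
(\ref{eq:reduced}) for $\psi_j$ and (\ref{eq:tuning}) give
\begin{equation}\label{eq:expert}
  L_{j,N}\le\sum_{n\le N}\ell(y_n,u(x_n))
  +\Bigl(\frac{1+\epsilon_j}2U+8\rho_j\Bigr)\sqrt N.
\end{equation}
The case $u=0$ verifies the hypothesis of Lemma~\ref{lem:mixing}. Set
$\bar e_{1,n}:=0$ and play $G(e_n)$, where $e_n:=\sum_jq_{j,n}\bar e_{j,n}$; the
series converges absolutely. By Jensen's inequality,
$\sum_{n\le N}\ell(y_n,e_n)\le M_N$.

Given $D$, take $u:=\Exp_{\lambda,D}$ and $j:=\max(8,\lceil U\rceil)$.
Lemmas \ref{lem:canonical}(b) and \ref{lem:mixing}, with (\ref{eq:expert}) and
$\epsilon_jU\le\rho_j$, yield $\Reg_N(D)\le(U/2+23\rho_j)\sqrt N$. Since $\rho$
is increasing, (\ref{eq:general}) follows.

\emph{Arbitrary observations.} We may assume $\ell_n(0)=0$. Expert $j$ runs the
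player of Proposition~\ref{prop:vector} for $B_j$, $\epsilon_j$, confined to the
ball of radius $j$ by a device of \cite{cutkosky}. When the player outputs $w$,
the expert proposes the projection $\bar w$ of $w$ onto the ball and takes a
subgradient $\bar g$ of $\ell_n$ at $\bar w$. If $\|w\|>j$ and
$\langle\bar g,w\rangle<0$, it returns to the player the component $g$ of
$\bar g$ orthogonal to $w$. Otherwise it returns $g:=\bar g$.

Condition (\ref{eq:g}) holds: $\|g\|\le1$, and $\langle g,w\rangle$ is at least
$\ell_n(w)\ge-B_j$ if $\|w\|\le j$ and at least $0$ if $\|w\|>j$. Moreover,
\[
  \langle\bar g,\bar w-u\rangle\le\langle g,w-u\rangle\qquad\text{for }\|u\|\le j.
\]
If $g=\bar g$, this says $\langle g,w-\bar w\rangle\ge0$, which is clear.
Otherwise $\bar g=g-sw$ with $s>0$, and it follows from
$\langle g,w-\bar w\rangle=0$ and $\langle w,\bar w-u\rangle\ge0$. So the losses
$l_{j,n}:=\ell_n(\bar w_{j,n})\in[-B_j,j]$ satisfy
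\[
  L_{j,N}\le\sum_{n\le N}\ell_n(u)+\bigl((1+\epsilon_j)\|u\|+8\rho_j\bigr)\sqrt N
  \qquad\text{for }\|u\|\le j.
\]
Play $\sum_jq_{j,n}\bar w_{j,n}$, with $\bar w_{1,n}:=0$, and conclude as
before.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}

\emph{Part (a).} We use the principle, also behind the lower bounds of
\cite{streeter}, that a guarantee against the origin limits the size of a bet.

The function $\tau(t):=b(t)\ln t/t$ is continuous and unbounded on $[1,\infty)$.
Choose $t_i\to\infty$ with $\tau(t_i)=\max_{[1,t_i]}\tau\to\infty$. Passing to a
subsequence and, if necessary, swapping the two observations, we may assume
$b(t_i)=-\psi(t_i)\ge1$. Then $\rho(t_i)/t_i=\sqrt{\tau(t_i)}\to\infty$.

As $\Sigma$ contains no horizontal line, the convex non-decreasing function
$\ell(1,\cdot)$ is not constant. So it has a supporting line,
\[
  \ell(1,e)\ge\alpha e-\beta\quad\text{for all }e,\qquad\alpha\in(0,1],\ \beta\ge0,
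\]
and matched pairs $(p,e)$ with large $e$ have $p\le1-\alpha$. They also have
$p>0$, since $\psi$ is unbounded below. By Lemma~\ref{lem:canonical}(d), $G(t)$
has exposure $t$ for all large $t$.

Fix a strategy attaining $h$. Let $\gamma_n$ be its decisions on the sequence
$0,0,\dots$, let $e_n:=\Exp_\lambda(\gamma_n)$, and let
$W_n:=\sum_{r\le n}(v-\lambda(0,\gamma_r))$. Compare it with $G(0)$ on the
sequence of $n-1$ zeros followed by a one. With
$a:=h(|\Exp_\lambda(G(0))|)$ we get $-W_{n-1}+\ell(1,e_n)\le a\sqrt n$, and so
\begin{equation}\label{eq:budget}
  \alpha e_n\le W_{n-1}+a\sqrt n+\beta.
\end{equation}

Let $t=t_i$ with $i$ large, $\mu:=b(t)/t\in[1/\ln t,1]$, and
$N:=\lfloor\alpha\ln t/(8\mu)\rfloor$. Then $N\to\infty$ as $i\to\infty$, and
$N\le\ln^2t$, so $a\sqrt N+\beta\le\sqrt t$. The choice of $t$ implies
\begin{equation}\label{eq:record}
  b(s)\le\frac{\tau(t)s}{\ln s}\le2\mu s\qquad\text{for }s\in[\sqrt t,t].
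\end{equation}
For $n\le N$ put $Z_n:=\sqrt t\,(1+2\mu/\alpha)^n\le t^{3/4}$; note that
$Z_n/\alpha\in[\sqrt t,t]$. We claim that $W_n+\sqrt t\le Z_n$. This holds for
$n=0$. If it holds for $n-1$, then $e_n\le Z_{n-1}/\alpha$ by (\ref{eq:budget}),
and by (\ref{eq:record}),
\[
  W_n-W_{n-1}\le-\psi(e_n)\le b(Z_{n-1}/\alpha)
  \le\frac{2\mu}\alpha Z_{n-1}=Z_n-Z_{n-1}.
\]
This proves the claim. Hence the regret to $G(t)$ on $N$ zeros is at least
$Nb(t)-t^{3/4}$, and
\[
  h(t)\ge\sqrt N\,b(t)-t^{3/4}=\bigl(\sqrt{\alpha/8}+o(1)\bigr)\rho(t).
\]
We may take $c:=\sqrt\alpha/3$.

\emph{Part (b).} This is the standard argument with orthogonal data (cf.\
\cite{abernethy}). The hypothesis means that $\psi'(0)=-\frac12$. So matched
pairs with $e$ near $0$ have $p$ near $\frac12$, and $G(e)$ has exposure $e$.
Reality plays $x_n:=n$ and a $y_n$ with $\lambda(y_n,\gamma_n)\ge v$. Fix $t$ and
let $N$ be large. The rule with $D(n):=G((1-2y_n)t/\sqrt N)$ for $n\le N$ and
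$D(n):=G(0)$ for $n>N$ has $U(D)=t$. In each of the first $N$ rounds it loses at
most $v-(\frac12+o(1))t/\sqrt N$. Letting $N\to\infty$ gives $h(t)\ge t/2$.\qed

\section{The algorithm}\label{sec:algorithm}

The strategy behind Theorem~\ref{thm:bounded} uses the data only through the
kernel $\KK(x,x'):=\langle\KK_x,\KK_{x'}\rangle$. In these terms (\ref{eq:S}) reads
\begin{multline*}
  S_n(p,e)=\frac2{\cc_\FF^2}\sum_{i<n}\KK(x_n,x_i)(y_i-p_i)
  +\frac{1-2p}{\cc_\FF^2}\KK(x_n,x_n)\\
  +F_n(R+(1-p)e)-F_n(R-pe),
\end{multline*}
where $F_n$ is given by (\ref{eq:F}) with $A=5B$ and
$\delta=\epsilon(2+\epsilon)/24$.

\medskip
\noindent\textsc{A strategy satisfying (\ref{eq:bounded})}

\noindent\textbf{Parameters:} a regular game with $0<B<\infty$; a kernel $\KK$;
$\epsilon\in(0,1]$
\begin{tabbing}
\qquad\=\qquad\=\kill
\>$R:=0$.\\
\>FOR $n=1,2,\dots$:\\
\>\>Receive $x_n$.\\
\>\>Find a matched pair $(p_n,e_n)$ with $S_n(p_n,e_n)=0$.\\
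\>\>Play $\gamma_n:=G(e_n)$ and receive $y_n$.\\
\>\>$R:=R+(y_n-p_n)e_n$.\\
\>END FOR.
\end{tabbing}
Each round requires a root of one continuous function of one variable. The
strategy for Theorem~\ref{thm:vector}(a) is the closed formula (\ref{eq:w}). The
strategies for Theorems \ref{thm:general} and \ref{thm:vector}(b) mix countably
many experts, and we make no claim about their efficiency.

\section{Directions of further research}\label{sec:further}

\subsection*{The second-order term}

For $B<\infty$, Theorem~\ref{thm:general} attains $h(t)=t/2+O(\sqrt{t\ln t})$.
For the square and log losses, $t/2+O(1)$ follows from \cite{vovk}. We do not
know whether $t/2+O(1)$ is attainable in every regular game bounded below.

\subsection*{Constants at and beyond the threshold}

The constant $23$ has not been optimized. When $b(t)\sim\kappa t/\ln t$, the
infimum of $\limsup_{t\to\infty}h(t)/t$ over attainable $h$ is finite, and it
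would be good to know how it depends on $\kappa$.

\subsection*{Easy sequences}

All our bounds grow as $\sqrt N$. For non-negative losses one would like to
replace $N$ by the cumulative loss of the benchmark rule while keeping the
leading term linear in its norm.

\begin{thebibliography}{99}

\bibitem{abernethy}
J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari.
Optimal strategies and minimax lower bounds for online convex games.
\emph{COLT}, 2008.

\bibitem{bubeck}
S.~Bubeck, N.~Devanur, Z.~Huang, and R.~Niazadeh.
Online auctions and multi-scale online learning. \emph{EC}, 2017.

\bibitem{cms}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem{chen}
L.~Chen, H.~Luo, and C.-Y.~Wei.
Impossible tuning made possible: a new expert algorithm and its applications.
\emph{COLT}, 2021. arXiv:2102.01046.

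\bibitem{cutkosky}
A.~Cutkosky.
Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.

\bibitem{farina}
G.~Farina and J.~C.~Perdomo. Defensive generation. arXiv:2602.21390, 2026.

\bibitem{foster}
D.~J.~Foster, S.~Kale, M.~Mohri, and K.~Sridharan.
Parameter-free online learning via model selection.
\emph{NIPS}, 2017. arXiv:1801.00101.

\bibitem{mayo}
J.~J.~Mayo, H.~Hadiji, and T.~van Erven.
Scale-free unconstrained online learning for curved losses.
\emph{COLT}, 2022. arXiv:2202.05630.

\bibitem{mcmahan}
H.~B.~McMahan and F.~Orabona.
Unconstrained online linear learning in Hilbert spaces: minimax algorithms and
normal approximations. \emph{COLT}, 2014.

\bibitem{mhammedi}
Z.~Mhammedi and W.~M.~Koolen.
Lipschitz and comparator-norm adaptivity in online learning.
\emph{COLT}, 2020. arXiv:2002.12242.

\bibitem{orabona}
F.~Orabona and D.~P\'al.
Coin betting and parameter-free online learning. \emph{NIPS}, 2016.

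\bibitem{reid}
M.~D.~Reid and R.~C.~Williamson. Composite binary losses.
\emph{Journal of Machine Learning Research}, 11:2387--2422, 2010.

\bibitem{rockafellar}
R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{streeter}
M.~Streeter and H.~B.~McMahan.
No-regret algorithms for unconstrained online convex optimization.
\emph{NIPS}, 2012. arXiv:1211.2260.

\bibitem{vovk}
V.~Vovk. Competitive on-line learning with a convex loss function.
arXiv:cs/0506041, 2005.

\bibitem{vovk-regression}
V.~Vovk. On-line regression competitive with reproducing kernel Hilbert spaces.
arXiv:cs/0511058, 2005.

\bibitem{vovk-statements}
V.~Vovk. Predictions as statements and decisions. arXiv:cs/0606093, 2006.

\bibitem{vts}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.

\bibitem{zcp}
Z.~Zhang, A.~Cutkosky, and I.~Ch.~Paschalidis.
PDE-based optimal strategy for unconstrained online learning.
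\emph{ICML}, 2022. arXiv:2201.07877.

\end{thebibliography}

\end{document}
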